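\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\level}{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for the fast iterative shrinkage-thresholding algorithm with a general momentum factor in single and multi-objective convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast iterative shrinkage-thresholding algorithm (FISTA) extends to problems with several convex-composite objectives.
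Tanabe, Fukuda, and Yamashita gave this extension a momentum factor with two hyperparameters~$(a,b)$.
They obtained an $O(1/k^2)$ rate and, for $a>0$, convergence of the iterates to a weakly Pareto optimal point.
Existing convergence proofs need either summability estimates or a passage to the limit through an auxiliary sequence of points.
We give a short, self-contained proof of both results that needs neither.
It rests on one lemma: the squared distance from the iterates to any point of a level set becomes non-increasing after adding a scalar correction that is the same for all points of that set.
A lower bound on this correction gives the rate, the boundedness, and the convergence in a few lines each.
The same proof covers $a=0$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the convex-composite problem
\begin{equation}\label{eq:MOP}
    \min_{x\in\R^n}\quad F(x)=(F_1(x),\dots,F_m(x))^\top
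\end{equation}
with one ($m=1$) or several ($m\ge2$) objectives.
Throughout, $F_i=f_i+g_i$, where $f_i\colon\R^n\to\R$ is convex and has a Lipschitz continuous gradient, and $g_i\colon\R^n\to\R\cup\{\infty\}$ is closed, proper, and convex.

Since the objectives usually conflict, one looks for a \emph{weakly Pareto optimal} point, that is, a point that cannot be strictly improved in all objectives at once.
Scalarization~\citep{Geoffrion1968} finds such points after weights have been fixed.
The steepest descent method~\citep{Fliege2000} and the proximal gradient method~\citep{Tanabe2019} do so without prescribed weights.
\citet{Tanabe2023} accelerated the latter in the manner of \citet{Nesterov1983} and of FISTA~\citep{Beck2009}.
In \citet{Tanabe2022}, the same authors studied the momentum factor
\begin{equation}\label{eq:t}
    t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-at_k+b}+\frac12,\qquad a\in[0,1),\quad b\in[a^2/4,1/4].
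\end{equation}
Their two main results are an $O(1/k^2)$ rate for a merit function (their Theorem~5) and, when $a>0$, the convergence of the iterates $x^k$ to a weakly Pareto optimal point (their Theorem~12).

The obstacle to both results is that the gap $\min_i[F_i(x^k)-F_i(z)]$ can be negative, even for a weakly Pareto optimal~$z$.
The original proof takes nine lemmas.
A double summation gives the rate and, for $a>0$, the bound $\sum_k k\|x^k-x^{k-1}\|^2<\infty$.
Then, along the lines of \citet{Chambolle2015}, the positive parts of the increments of $\|x^k-z\|^2$ are summed, with the help of a beta-function estimate for products of momentum coefficients.

A second route was found for $m=1$ by \citet{Jang2025} and \citet{Bot2025}.
They subtract the Lyapunov functions of two minimizers, so that the objective values cancel.
This gives a limit involving the auxiliary points $t_kx^k-(t_k-1)x^{k-1}$, which an averaging lemma transfers to~$x^k$.
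\citet{Yin2025} adapted this approach to all factors~\eqref{eq:t} for smooth multi-objective problems with bounded level sets.
The work closest to ours is \citet{Huang2026}, who treats~\eqref{eq:MOP} and replaces the double summation by a corrected energy.
Among other results, that paper obtains an $o(1/k^2)$ rate for $a>0$ and convergence of the iterates for $(a,b)=(0,0)$.
Its convergence proof also passes through the auxiliary points.
In addition, it establishes the convergence of $\{F(x^k)\}$ and uses a relative-interior argument in the limiting level set.

This paper proves the two theorems of \citet{Tanabe2022} more directly, using two devices.
First, we measure the gap from a vector $c\in\R^m$ instead of from $F(z)$.
All points $z$ with $F(z)\le c$ then satisfy the same inequality, so it does not matter whether two accumulation points have equal objective values.
Second, we do not discard or sum the error terms of that inequality.
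We absorb them, with their signs, into a scalar sequence $\{r_k\}$, so that by construction
\[
    \frac{\ell}{2}\|x^k-z\|^2+r_k\quad\text{is non-increasing whenever }F(z)\le c,
\]
where $1/\ell$ is the stepsize.
One lower bound on $r_k$ then gives both theorems.
The proof uses no infinite series, auxiliary points, averaging lemma, or relative interior, and it does not need $\{F(x^k)\}$ to converge.
It also removes the restriction $a>0$.
The remaining ingredients are known; we prove them in full and credit them where they appear.

Section~\ref{sec:prelim} fixes the notation and states the method.
Section~\ref{sec:rate} constructs the correction $r_k$ and derives the rate, and Section~\ref{sec:iterates} deduces the convergence of the iterates.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions and notations}
We use the Euclidean inner product and norm, and we read the relations $\le$ and $<$ between vectors componentwise.
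Put $\dom F:=\{x\mid F_i(x)<\infty\text{ for all }i\}$ and $\level_F(c):=\{x\mid F(x)\le c\}$ for $c\in\R^m$.
The level sets $\level_F(c)$ are closed, because each $F_i$ is lower semicontinuous.
The set of weakly Pareto optimal points is
\[
    X^*:=\{x^*\in\R^n\mid\text{no }x\in\R^n\text{ satisfies }F(x)<F(x^*)\}.
\]
Progress at $x\in\dom F$ is measured by the merit function
\[
    u_0(x):=\sup_{z\in\R^n}\min_{i=1,\dots,m}[F_i(x)-F_i(z)].
\]
It is nonnegative, it vanishes exactly when $x\in X^*$, and it equals $F_1(x)-\inf F_1$ when $m=1$.

Let $L>0$ be a common Lipschitz constant of the gradients $\nabla f_i$.
We use two textbook facts without proof~\citep[Lemma~5.7 and Theorem~5.25]{Beck2017}.
First, convexity and the descent lemma give
\begin{equation}\label{eq:descent}
    0\le f_i(z)-f_i(y)-\langle\nabla f_i(y),z-y\rangle\le\frac L2\|z-y\|^2\quad\text{for all }y,z\in\R^n.
\end{equation}
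Second, a closed, proper, $\ell$-strongly convex function $\varphi$ has a unique minimizer $\bar x$, and
\begin{equation}\label{eq:growth}
    \varphi(\bar x)+\frac\ell2\|\bar x-z\|^2\le\varphi(z)\quad\text{for all }z\in\R^n.
\end{equation}

\subsection{The accelerated proximal gradient method with a general momentum factor}
For $\ell\ge L$, $x\in\dom F$, and $y\in\R^n$, let
\[
    \varphi_\ell(z;x,y):=\max_{i=1,\dots,m}\bigl[f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x)\bigr]+\frac\ell2\|z-y\|^2.
\]
As a function of $z$, this is closed and $\ell$-strongly convex, with effective domain $\dom F$.
Hence Algorithm~\ref{alg}, the method of \citet{Tanabe2022}, is well defined, and its iterates $x^k$ lie in $\dom F$.
We leave out the stopping test, since the theorems concern the infinite sequence.

\begin{algorithm}[htbp]
\caption{Accelerated proximal gradient method with the momentum factor~\eqref{eq:t}}\label{alg}
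\begin{algorithmic}[1]
    \Require $x^0=y^1\in\dom F$, $\ell\ge L$, and $\{t_k\}$ given by~\eqref{eq:t}.
    \For{$k=1,2,\dots$}
        \State $x^k\gets\argmin_{z\in\R^n}\varphi_\ell(z;x^{k-1},y^k)$
        \State $\gamma_k\gets(t_k-1)/t_{k+1}$
        \State $y^{k+1}\gets x^k+\gamma_k(x^k-x^{k-1})$
    \EndFor
\end{algorithmic}
\end{algorithm}

We set $x^{-1}:=x^0$ and $\gamma_0:=0$, so that the formula for $y^{k+1}$ also holds for $k=0$.
The only further hypothesis is the one made in the original theorems.

\begin{assumption}[{\citealp[Assumption~2.1]{Tanabe2022}}]\label{asm}
Each $x\in\level_F(F(x^0))$ admits some $x^*\in X^*$ with $F(x^*)\le F(x)$, and
\[
    R:=\sup_{F^*\in F(X^*\cap\level_F(F(x^0)))}\ \inf_{z\in F^{-1}(\{F^*\})}\|z-x^0\|^2<\infty.
\]
\end{assumption}

\section{Correction of the distances and convergence rate analysis}\label{sec:rate}
The goal of this section is the following theorem, which is Theorem~5 of \citet{Tanabe2022} with an explicit constant.

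\begin{theorem}\label{thm:rate}
For all $a\in[0,1)$ and $b\in[a^2/4,1/4]$, the iterates of Algorithm~\ref{alg} satisfy:
\begin{enumerate}
    \item $F(x^k)\le F(x^0)$ for all $k\ge0$;
    \item under Assumption~\ref{asm}, $u_0(x^k)\le\dfrac{4\ell R}{(1-a)k^2}$ for all $k\ge2$.
\end{enumerate}
\end{theorem}

We need three lemmas, which will also suffice for Section~\ref{sec:iterates}.
The first concerns the momentum factor and its partial sums $s_k:=t_1+\dots+t_k$, with $s_0:=0$.
Its last part is implicit in \citet[Lemmas~9 and~10]{Tanabe2022}, and it says that the dissipation coefficient of \citet{Huang2026} is nonnegative.

\begin{lemma}\label{lem:t}
For all $k\ge1$, we have:
\begin{enumerate}
    \item $1\le t_k\le k$, \ $0\le\gamma_k\le1-1/t_k$, \ and \ $s_k\ge(1-a)(k+1)^2/4$;
    \item $s_k\ge t_k^2$;
    \item $s_{k-1}\ge\gamma_k^2s_k+(1+\gamma_k)(t_k-1)$.
\end{enumerate}
\end{lemma}
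\begin{proof}
(i): For $t\ge1$ we have $(t-a/2)^2\le t^2-at+b\le(t+1/2)^2$.
By induction, $t_k\ge1$ and $(1-a)/2\le t_{k+1}-t_k\le1$.
This gives the first two claims and $t_k\ge(1-a)(k+1)/2$.
Summing, we get $s_k\ge(1-a)k(k+3)/4$, which implies the third.

(ii): Put $d_k:=s_k-t_k^2$.
Then $d_1=0$, and $(t_{k+1}-1/2)^2=t_k^2-at_k+b$ gives
\[
    d_{k+1}-d_k=at_k+(1/4-b)\ge0.
\]

(iii): Summing the last equality and using $s_k\ge t_k^2$ and $k\ge t_k$, we obtain
\[
    d_{k+1}=as_k+(1/4-b)k\ge t_k(d_{k+1}-d_k).
\]
Hence $d_k\ge(1-1/t_k)d_{k+1}\ge\gamma_k^2d_{k+1}$.
Since $\gamma_kt_{k+1}=t_k-1$, this reads
\[
    s_{k-1}-t_k(t_k-1)\ge\gamma_k^2s_k+\gamma_k(t_k-1)-(t_k-1)^2,
\]
which is the claim.
\end{proof}

For $z\in\R^n$ and a \emph{level} $c\in\R^m$, define
\[
    h_k(z):=\frac\ell2\|x^k-z\|^2,\qquad
    e_k:=\frac\ell2\|x^k-x^{k-1}\|^2,\qquad
    \sigma_k:=\min_{i=1,\dots,m}[F_i(x^k)-c_i].
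\]
Thus $\sigma_k$ depends on $c$ but not on $z$.
Expanding the squares shows that, for every $\theta\in\R$,
\begin{equation}\label{eq:identity}
    \frac\ell2\|x^k+\theta(x^k-x^{k-1})-z\|^2=h_k(z)+\theta[h_k(z)-h_{k-1}(z)]+\theta(1+\theta)e_k.
\end{equation}
The second lemma contains the one-step estimates of \citet{Tanabe2023}, with $c$ in place of $F(z)$.
As in \citet[Theorem~4.1]{Huang2026}, we derive them from strong convexity.

\begin{lemma}\label{lem:step}
For all $k\ge0$, we have:
\begin{enumerate}
    \item $F_i(x^{k+1})+e_{k+1}\le F_i(x^k)+\gamma_k^2e_k$ for every $i$; in particular, $\{F_i(x^k)+e_k\}$ is non-increasing;
    \item $h_{k+1}(z)-h_k(z)\le\gamma_k[h_k(z)-h_{k-1}(z)]+\gamma_k(1+\gamma_k)e_k-\sigma_{k+1}$ for every $c\in\R^m$ and $z\in\level_F(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M(z):=\max_i[F_i(z)-F_i(x^k)]$.
By~\eqref{eq:descent} and $\ell\ge L$,
\[
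    M(z)\le\varphi_\ell(z;x^k,y^{k+1})\le M(z)+\frac\ell2\|y^{k+1}-z\|^2\quad\text{for all }z.
\]
Since $x^{k+1}$ minimizes the middle expression, \eqref{eq:growth} yields
\[
    M(x^{k+1})+h_{k+1}(z)\le M(z)+\frac\ell2\|y^{k+1}-z\|^2.
\]
Taking $z=x^k$ gives~(i).
If $F(z)\le c$, then $M(z)\le-\sigma_k$.
Also $\sigma_{k+1}\le\sigma_k+M(x^{k+1})$, because $F_i(x^{k+1})\le F_i(x^k)+M(x^{k+1})$ for every~$i$.
Therefore $\sigma_{k+1}+h_{k+1}(z)\le\frac\ell2\|y^{k+1}-z\|^2$, and \eqref{eq:identity} with $\theta=\gamma_k$ gives~(ii).
\end{proof}

The first part of the theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:rate}~(i)]
By Lemma~\ref{lem:step}~(i) and $e_0=0$, we have $F_i(x^k)\le F_i(x^k)+e_k\le F_i(x^0)$.
\end{proof}

Inequalities like Lemma~\ref{lem:step}~(ii) are traditionally handled by taking positive parts and summing~\citep{Alvarez2001,Chambolle2015}.
We instead cancel the last two terms.
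Given a level $c$, set $r_{-1}=r_0:=0$ and define $r_1,r_2,\dots$ by
\begin{equation}\label{eq:r}
    r_{k+1}-r_k=\gamma_k(r_k-r_{k-1})-\gamma_k(1+\gamma_k)e_k+\sigma_{k+1}\quad\text{for }k\ge0.
\end{equation}
Like $\sigma_k$, the correction $r_k$ does not depend on~$z$.
The third lemma is the core of the paper.

\begin{lemma}\label{lem:key}
For every level $c\in\R^m$, we have:
\begin{enumerate}
    \item if $z\in\level_F(c)$, then $\{h_k(z)+r_k\}_{k\ge0}$ is non-increasing; in particular, $h_k(z)+r_k\le h_0(z)$;
    \item if $k\ge1$ and $\sigma_{k+1}+e_{k+1}\ge0$, then $r_k\ge s_k(\sigma_{k+1}+e_{k+1})/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Put $\phi_k:=h_k(z)+r_k$.
Adding \eqref{eq:r} to Lemma~\ref{lem:step}~(ii) gives $\phi_{k+1}-\phi_k\le\gamma_k(\phi_k-\phi_{k-1})$.
Since $\gamma_0=0$ and $\gamma_k\ge0$, induction shows that $\phi_{k+1}\le\phi_k$ for all $k\ge0$.

(ii): For $p\ge1$, put $A_p:=t_pr_p-(t_p-1)r_{p-1}$.
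Multiplying \eqref{eq:r} at index $p$ by $t_{p+1}$, we get
\begin{equation}\label{eq:A step}
    A_{p+1}=A_p-(1+\gamma_p)(t_p-1)e_p+t_{p+1}\sigma_{p+1}.
\end{equation}
We claim that, for all $p\ge1$,
\begin{equation}\label{eq:A bound}
    A_p\ge s_p\sigma_p+s_{p-1}e_p\ge s_p(\sigma_{p+1}+e_{p+1})+(1+\gamma_p)(t_p-1)e_p.
\end{equation}
Lemma~\ref{lem:step}~(i) gives $\sigma_{p+1}+e_{p+1}\le\sigma_p+\gamma_p^2e_p$, so the second inequality follows from Lemma~\ref{lem:t}~(iii).
The first holds for $p=1$ because $A_1=r_1=\sigma_1$.
It passes from $p$ to $p+1$ because \eqref{eq:A step} and \eqref{eq:A bound} give
\[
    A_{p+1}\ge s_p(\sigma_{p+1}+e_{p+1})+t_{p+1}\sigma_{p+1}=s_{p+1}\sigma_{p+1}+s_pe_{p+1}.
\]

Now let $w:=\sigma_{k+1}+e_{k+1}\ge0$.
Since $\{\sigma_p+e_p\}$ is non-increasing, \eqref{eq:A bound} shows that $A_p\ge s_pw$ for $1\le p\le k$.
For such $p$, suppose that $r_{p-1}\ge s_{p-1}w/2$, as is true when $p=1$.
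Then, by Lemma~\ref{lem:t}~(ii),
\[
    t_pr_p=(t_p-1)r_{p-1}+A_p\ge\bigl[(t_p-1)(s_p-t_p)+2s_p\bigr]\frac w2
    =\bigl[t_ps_p+(s_p-t_p^2)+t_p\bigr]\frac w2\ge t_ps_p\frac w2.
\]
By induction, $r_k\ge s_kw/2$.
\end{proof}

To obtain the rate, it remains to choose the level.

\begin{proof}[Proof of Theorem~\ref{thm:rate}~(ii)]
Let $k\ge1$, let $x$ satisfy $F(x)\le F(x^{k+1})$, and take $c:=F(x)$, so that $\sigma_{k+1}\ge0$.
By part~(i) and Assumption~\ref{asm}, the closed set $\level_F(c)$ contains $F^{-1}(\{F(x^*)\})$ for some $x^*\in X^*\cap\level_F(F(x^0))$.
Its nearest point $z$ to $x^0$ therefore satisfies $\|x^0-z\|^2\le R$.
The two parts of Lemma~\ref{lem:key} give $h_k(z)+s_k\sigma_{k+1}/2\le h_0(z)$, and so
\begin{equation}\label{eq:main}
    \ell\|x^k-z\|^2+s_k\min_{i=1,\dots,m}[F_i(x^{k+1})-F_i(x)]\le\ell\|x^0-z\|^2\le\ell R.
\end{equation}
For every other $x\in\R^n$, the minimum in~\eqref{eq:main} is negative.
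Hence $u_0(x^{k+1})\le\ell R/s_k$, and Lemma~\ref{lem:t}~(i) completes the proof.
\end{proof}

\begin{remark}
The sharper constant in \citet[Lemmas~9 and~10]{Tanabe2022} is not needed here, but it is easy to recover.
For $z\in\level_F(c)$ and $k\ge1$, Lemma~\ref{lem:key}~(i) and~\eqref{eq:A bound} give
\[
    h_0(z)\ge t_k\phi_k-(t_k-1)\phi_{k-1}
    \ge t_kh_k(z)-(t_k-1)h_{k-1}(z)+s_{k-1}e_k+s_k\sigma_k\ge s_k\sigma_k,
\]
where the last step uses $s_{k-1}\ge t_k(t_k-1)$ and \eqref{eq:identity} with $\theta=t_k-1$.
Choosing $c$ and $z$ as above, with $x^k$ in place of $x^{k+1}$, we obtain $u_0(x^k)\le\ell R/(2s_k)$ for all $k\ge1$.
When $c=F(z)$, the third expression in this chain is the energy of \citet[Definition~4.1]{Huang2026}, and \eqref{eq:A bound} is a scalar form of the computation behind that energy.
\end{remark}

\section{Convergence of the iterates}\label{sec:iterates}
We turn to Theorem~12 of \citet{Tanabe2022}, which is the case $a>0$ of the next statement.

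\begin{theorem}\label{thm:conv}
Let $a\in[0,1)$ and $b\in[a^2/4,1/4]$, and suppose that Assumption~\ref{asm} holds.
Then the iterates of Algorithm~\ref{alg} satisfy:
\begin{enumerate}
    \item $\|x^k-x^0\|\le2\sqrt R$ for all $k\ge0$; in particular, $\{x^k\}$ has an accumulation point;
    \item $\{x^k\}$ converges to a point of $X^*$.
\end{enumerate}
\end{theorem}

The first part is already contained in the estimate that gave the rate.

\begin{proof}[Proof of Theorem~\ref{thm:conv}~(i)]
For $k\ge1$, inequality \eqref{eq:main} with $x=x^{k+1}$ provides a point $z$ such that $\|x^k-z\|\le\|x^0-z\|\le\sqrt R$.
The triangle inequality gives the claim.
\end{proof}

For the second part we compare two accumulation points, as in the classical argument of \citet{Opial1967}.
The idea that terms common to both points cancel, and so need not converge, is taken from \citet{Jang2025} and \citet{Bot2025}.

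\begin{proof}[Proof of Theorem~\ref{thm:conv}~(ii)]
By Lemma~\ref{lem:step}~(i), we have $F_i(x^j)\le F_i(x^k)+e_k$ whenever $j\ge k$.
Since $F_i$ is lower semicontinuous, every accumulation point $\bar z$ of $\{x^k\}$ satisfies
\begin{equation}\label{eq:cluster}
    F_i(\bar z)\le F_i(x^k)+e_k\quad\text{for all }i\text{ and all }k\ge0.
\end{equation}
Let $z^1$ and $z^2$ be accumulation points, and take the level $c_i:=\max\{F_i(z^1),F_i(z^2)\}$.
Both points lie in $\level_F(c)$, and \eqref{eq:cluster} gives $\sigma_k+e_k\ge0$ for all~$k$.
By Lemma~\ref{lem:key}, the sequences $\{h_k(z^1)+r_k\}$ and $\{h_k(z^2)+r_k\}$ are non-increasing and nonnegative.
Hence their difference $h_k(z^1)-h_k(z^2)$ converges.
Along a subsequence with $x^k\to z^1$ its limit is $-\frac\ell2\|z^1-z^2\|^2$, and along one with $x^k\to z^2$ it is $\frac\ell2\|z^1-z^2\|^2$.
Thus $z^1=z^2$, and the bounded sequence $\{x^k\}$ converges to some point~$x^*$.

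Suppose that $F(z)<F(x^*)$ for some~$z$, and now take $c:=F(z)$.
By~\eqref{eq:cluster}, we have $\sigma_k+e_k\ge\delta:=\min_i[F_i(x^*)-F_i(z)]>0$ for all~$k$.
Lemma~\ref{lem:key} then gives $s_k\delta/2\le r_k\le h_0(z)$ for all $k\ge1$, which contradicts $s_k\to\infty$.
Therefore $x^*\in X^*$.
\end{proof}

\begin{remark}
The last proof uses Assumption~\ref{asm} only through the boundedness of $\{x^k\}$, and a single accumulation point $\bar z$ already implies boundedness.
Indeed, for $c=F(\bar z)$, \eqref{eq:cluster} and Lemma~\ref{lem:key} give $\|x^k-\bar z\|\le\|x^0-\bar z\|$ for all~$k$.
Hence, even without Assumption~\ref{asm}, either $\|x^k\|\to\infty$ or $\{x^k\}$ converges to a weakly Pareto optimal point.
\end{remark}

\section{Conclusion}
We have derived both main theorems of \citet{Tanabe2022}, under their original hypotheses, from one monotone quantity: the squared distance to a point of a level set, plus a correction common to all points of that set.
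A lower bound on the correction gives the $O(1/k^2)$ rate, its nonnegativity gives boundedness, and its cancellation between two accumulation points gives convergence.
The proof is the same for all admissible $(a,b)$, including the classical FISTA factor $(a,b)=(0,1/4)$.

Since the recursion~\eqref{eq:t} enters only through Lemma~\ref{lem:t}, the results hold for any momentum factor with the properties listed there.
We have not examined whether the correction can also absorb the errors caused by solving the subproblems inexactly.

\end{document}
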